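\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\title{Private Realizable Online Optimization and\\ Noisy Cutting-Plane Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\eps,\delta)$-differentially private online convex optimization with non-smooth Lipschitz losses that all vanish at a hidden point of the unit ball in $\R^d$. Asi, Feldman, Koren and Talwar gave an exponential-time algorithm with regret $\tilde O(d^{3/2}/\eps)$ against oblivious adversaries, leaving a gap to the offline rate $\sqrt d/\eps$.

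We show that against adaptive adversaries the optimal regret over $T$ rounds is $\tilde\Theta(\min\{T,\,d^{1/4}\sqrt{T/\eps},\,d/\eps\})$, and that it is attained in polynomial time. Against oblivious adversaries we rule out the offline rate: hinge losses already force regret $\tilde\Omega(d^{5/8}/\eps)$. For single-index losses, which include hinge losses, we give a polynomial-time algorithm with unconstrained predictions and regret $\tilde O(d^{3/4}/\eps)$. The offline, oblivious and adaptive versions of private linear prediction therefore have three polynomially different rates.
\end{abstract}

\section{Introduction}

Suppose a service publishes a linear classifier and revises it as users arrive. Each user brings a labeled example, on which the current classifier pays the hinge loss. The features are rich enough that some classifier fits every user. The published classifiers, however, must not reveal any one user's example. How much loss does this requirement force on the service?

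This is an instance of \emph{private realizable online convex optimization}. In each of $T$ rounds the learner publishes $x_t\in\R^d$ and receives a nonnegative convex Lipschitz loss $f_t$. All the losses vanish at a hidden point $w^*$, so the regret is the total loss
\[
\mathrm{Reg}=\sum_{t=1}^T f_t(x_t).
\]
The sequence $x_1,\dots,x_T$ must be $(\eps,\delta)$-differentially private.

Asi, Feldman, Koren and Talwar \cite{AFKT} showed that the regret can be polylogarithmic in $T$. They obtain $\tilde O(d^{3/2}/\eps)$ against oblivious adversaries by running a private experts algorithm on an exponentially large net. The lower bound they compare with is the offline rate $\sqrt d/\eps$ \cite{BST}, so their result is nearly optimal only in low dimension. This leaves open the right dependence on $d$, and whether such a guarantee is possible in polynomial time for non-smooth losses.

In this paper we answer both questions for adaptive adversaries. For oblivious adversaries we improve both ends of the gap, but we do not close it.

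\subsection{Cutting planes under noise}

A subgradient $g_t$ of $f_t$ at $x_t$ satisfies $\ip{g_t}{x_t-w^*}\ge f_t(x_t)$. Each round therefore supplies a cutting plane whose depth is at least the loss. A private learner sees only noisy sums of these planes.

The noise has norm about $\sqrt d/\eps$, but its component in any fixed direction is about $1/\eps$. Our results depend on which of these two sizes the learner pays for. The hidden point is fixed, so the validity of a cut depends only on the smaller one. An adaptive adversary can aim its next loss at the noise in the current prediction, and so charge the larger one. A single-index loss chosen in advance cannot.

\subsection{Our results and techniques}

We prove the following, where tildes hide powers of $\log(dT/\delta)$.
\begin{enumerate}
\item For convex losses and adaptive adversaries, a polynomial-time algorithm that predicts in the unit ball has regret $\tilde O(\min\{T,d^{1/4}\sqrt{T/\eps},d/\eps\})$ (Theorem \ref{thm:convex}). The middle term is due to \cite{Kairouz}.
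\item This is optimal at every horizon, even for hinge losses (Theorem \ref{thm:adaptive}).
\item For single-index losses and oblivious adversaries, a polynomial-time algorithm has regret $\tilde O(d^{3/4}/\eps)$ (Theorem \ref{thm:single}). Its predictions may leave the unit ball.
\item Against oblivious adversaries, every algorithm has regret $\tilde\Omega(d^{5/8}/\eps)$, even for hinge losses (Theorem \ref{thm:oblivious}).
\end{enumerate}
Both lower bounds allow arbitrary predictions. The oblivious exponent thus lies in $[5/8,3/4]$ for single-index losses and in $[5/8,1]$ for general convex losses. Its exact value remains open.

The first algorithm waits for about $1/\eps$ loss and then makes one noisy cut through a center of gravity. It needs about $d$ cuts. To beat $d/\eps$ we must react long before a single cut is reliable. The second algorithm takes Newton-type steps of length about $d^{-3/4}$, and lets each mistake add only about $d^{-1/2}$ to the curvature, which is little enough to track privately. After about $d^{3/2}$ mistakes the curvature can grow no further.

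There are two difficulties. Noise must not accumulate over these steps, so we recompute the prediction over dyadic blocks. Also, the losses are not strongly convex, so the curvature contributed by a round is justified only near the point where it was observed. We charge each round both for the privacy it spends and for the distance the prediction travels along its direction, and we remove its curvature when the charge grows. A counting argument shows that few rounds are removed.

The lower bounds use fingerprinting. To learn a new direction from few examples, a private learner must add noise to its prediction. An adaptive adversary penalizes this noise directly. An oblivious adversary penalizes it in a hidden Euclidean norm. To avoid the penalty the learner must reveal many directions in which that norm is small, and a second fingerprinting argument shows that this takes many examples.

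\subsection{Related work}

Without realizability, Kairouz et al.\ \cite{Kairouz} obtain regret $\tilde O(d^{1/4}\sqrt{T/\eps})$ from the binary tree mechanism \cite{DNPR}. Against oblivious adversaries, Agarwal et al.\ \cite{Agarwal} obtain $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\eps)$, and \cite{Few} obtains $\tilde O(d^2\sqrt T+d^5/\eps)$ with pure privacy in exponential time. Adaptive and oblivious adversaries were separated for private prediction from experts in \cite{AFKTexperts}.

Without privacy, Gollapudi et al.\ \cite{Gollapudi} bound the total depth of the cuts by $O(d\log T)$ using centers of gravity. Section \ref{sec:convex} uses the same volume argument. The optimal bound $O(\sqrt d)$ is now known \cite{Sakaue,Gupta}. Section \ref{sec:single} uses the quadratic models of the online Newton step \cite{HAK}, and the idea of discarding old curvature, which appears in \cite{Vaidya,Gupta}. Its privacy tools are individual accounting \cite{FZ} and the noisy power method \cite{HP}.

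Our lower bounds use the fingerprinting method \cite{BUV} in its score form \cite{CWZ}. The closest precedent for our second use of it is the lower bound for private covariance estimation in \cite{KMS}.

\section{Model and preliminaries}

\paragraph{Realizable online convex optimization.} Let $\B$ be the unit ball of $\R^d$. The adversary fixes $w^*\in\B$ before the game. Each loss $f_t:\R^d\to[0,\infty)$ is convex and $1$-Lipschitz, with $f_t(w^*)=0$. An \emph{oblivious} adversary fixes all losses in advance. An \emph{adaptive} adversary chooses $f_t$ after seeing $x_1,\dots,x_t$. A loss is \emph{single-index} if it has the form $\phi_t(\ip{z_t}{x})$. By \emph{hinge losses} we mean $(\ip zx-c)_+$ and $(|\ip zx|-c)_+$. All regret bounds are in expectation, and running times count real arithmetic operations.

\paragraph{Privacy.} Let $\eps\le1$ and $\delta\le1/2$. Two random variables are $(\eps,\delta)$-\emph{close} if each gives every event at most $e^\eps$ times the probability the other gives it, plus $\delta$. An algorithm is $(\eps,\delta)$-private if its outputs are close on any two loss sequences, realizable or not, that differ in one round. Against adaptive adversaries we use the definition of \cite{JRSS}: the adversary supplies two losses in one round of its choice, and its views when the first or the second is used must be close.

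\paragraph{Notation.} Let $L=\lceil C_0\log(dT/\delta)\rceil$ for a large constant $C_0$. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $C_0$, so $L$ exceeds all of them. \emph{With high probability} means with failure probability $e^{-\Omega(L)}$, which absorbs any fixed polynomial in $d,T,L$. We write $\norm v_P^2=v^\top Pv$. We have not optimized the powers of $L$.

\subsection{Noisy sums and fingerprinting}

Our algorithms access the losses only through \emph{noisy sums}. In a noisy sum, each past round $s$ computes a contribution $q_s$ from $f_s$ and the public history, and the algorithm learns $\sum_sq_s+\xi$ with fresh $\xi\sim N(0,\sigma^2I)$. Each round has a \emph{budget} $\Gamma$. It contributes zero whenever the sum of the squared norms of its contributions would otherwise exceed $\Gamma$.

\begin{lemma}\label{lem:sums}
If $\sigma\ge\sqrt{\Gamma L}/\eps$, such an algorithm is $(\eps,\delta)$-private, also against adaptive adversaries.
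\end{lemma}
\begin{proof}
Fix the adversary's coins, and let $s$ be the round that differs. Given the earlier answers, the two laws of the next answer have R\'enyi divergence $\alpha\norm{q_s-q_s'}^2/2\sigma^2$ of order $\alpha$. On every history these divergences sum to at most $\alpha\rho$, where $\rho=2\eps^2/L$. The filter theorem of \cite{FZ} says that such a pathwise bound also bounds the divergence of the whole history. By \cite{BS}, this implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy.
\end{proof}

\begin{lemma}\label{lem:finger}
If real random variables $Z,Z'$ are $(\eps,\delta)$-close and $\E Z'=0$, then
\[|\E Z|\lesssim\eps\,\E|Z'|+\sqrt{\delta\,(\E Z^2+\E Z'^2)}.\]
\end{lemma}
\begin{proof}
For $y>0$ we have $|\Pr[Z>y]-\Pr[Z'>y]|\le2\eps\Pr[Z'>y]+\delta$, and likewise for $-Z$ and $-Z'$. Integrate over $y\le K$, bound the remaining tails by $(\E Z^2+\E Z'^2)/K$, and optimize $K$.
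\end{proof}

\section{An $\tilde O(d/\eps)$-regret algorithm for convex losses}\label{sec:convex}

Take $\Gamma=L$ and $\sigma=L/\eps$. The algorithm keeps a convex set $K$, initially $\B$, and works in epochs. Throughout an epoch it plays the center of gravity $p$ of $K$. It takes a noisy sum of $\min\{f_t(p),2\}$ over each dyadic block of the epoch, and adds these up to estimate the epoch's loss. When the estimate reaches $3L^2/\eps$, it takes a noisy sum $G$ of the epoch's subgradients at $p$. It then replaces $K$ by $K\cap\{w:\ip G{w-p}\le0\}$ and starts a new epoch.

\begin{theorem}\label{thm:convex}
There is an $(\eps,\delta)$-private polynomial-time algorithm that predicts in $\B$ and has regret $O(\min\{T,\ Ld^{1/4}\sqrt{T/\eps},\ L^3d/\eps\})$ against adaptive adversaries.
\end{theorem}
\begin{proof}
We prove the last bound for the algorithm above. No round exhausts its budget, and Lemma \ref{lem:sums} gives privacy. With high probability all loss estimates are accurate to $L^2/\eps$. Each epoch then has loss $O(L^2/\eps)$, and each completed epoch has loss at least $2L^2/\eps$.

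Let $K^*=(1-\frac1{dT})w^*+\frac1{dT}\B\subseteq\B$. Every $w\in K^*$ has total loss at most $2$. The noise $\xi$ in $G$ is independent of $p$ and $w^*$, so with high probability
\[
\ip G{w-p}\le\sum_t\big(f_t(w)-f_t(p)\big)+\ip\xi{w^*-p}+\frac{2\norm\xi}{dT}\le2-\frac{2L^2}\eps+\frac{L^2}\eps<0
\]
for all $w\in K^*$. Hence $K$ always contains $K^*$. By Gr\"unbaum's theorem each cut keeps at most a $1-1/e$ fraction of the volume, so there are $O(dL)$ epochs. For polynomial time, replace $p$ by the average of polynomially many nearly uniform samples from $K$. With high probability every cut through this point keeps at most $2/3$ of the volume \cite{BV}.

Playing $0$ gives the first bound. The second is that of \cite{Kairouz}: play the projection onto $\B$ of $-\eta$ times the running subgradient sum, estimated from dyadic blocks. The noise moves each iterate of lazy gradient descent by $O(\eta L^2\sqrt d/\eps)$, so the regret is $O(1/\eta+\eta TL^2\sqrt d/\eps)$. Optimize $\eta$, and run whichever of the three algorithms has the best bound.
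\end{proof}

\section{An $\tilde O(d^{3/4}/\eps)$-regret algorithm for single-index losses}\label{sec:single}

In this section the losses $\phi_s(\ip{z_s}\cdot)$ are fixed in advance. We first treat $\eps=1$, with $\Gamma=L^3$, $\sigma=L^2$ and
\[
\lambda=L^{-20}d^{-1/2},\qquad \eta=L^{-14}d^{-3/4},\qquad \theta=L^{15}\eta\sqrt d=Ld^{-1/4},\qquad \mu=L^8\eta^2 .
\]
We will often use that $\lambda\theta/\eta=L^{-5}$.

The public state is an \emph{anchor} $y$ and a positive definite matrix $P$. Each round $s$ of an earlier phase privately holds a vector $h_s$, a weight $\omega_s\in[0,1]$ and a counter called its \emph{wear}. Let $H=I+\lambda\sum_s\omega_sh_sh_s^\top$. Every phase will begin with
\begin{equation}\label{eq:inv}
\tfrac12P\preceq H\preceq\tfrac32P,\qquad \omega_s\norm{h_s}_{P^{-1}}^2\le L\quad\text{for all }s .
\end{equation}
A \emph{run} starts from $y=0$ and $P=I$, with no rounds. It repeatedly plays a phase, moves the anchor, and repairs $P$. After $\lceil L^2\sqrt d\rceil$ phases the algorithm forgets everything and starts a new run.

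With high probability every noise vector has norm at most $L^3\sqrt d$, every noise matrix has operator norm at most $L^3\sqrt d$, and every scalar noise has size at most $L^3$. Two more high-probability events appear in Lemmas \ref{lem:phase} and \ref{lem:repair}. All lemmas below describe the execution up to the first failure of one of these events.

\subsection{Playing a phase}

Number the rounds of the phase $t=1,2,\dots$, and set $y_0=y$ and $P_0=P$. In round $t$ we play $y_{t-1}$. Call the round \emph{active} if its loss exceeds $1/T$. If it is active, take a subgradient $g_t$ at $y_{t-1}$, which is parallel to $z_t$, and put
\[
h_t=g_t/\max\{\norm{g_t}_{P_{t-1}^{-1}},\,T^{-2}\}.
\]
Otherwise put $h_t=0$. Let $a_t(u)=\ip{h_t}{u-y_{t-1}}$. Let $n_{r,t}$ be the number of active rounds in $(r,t]$, and define
\[
A_{r,t}(u)=\eta\sum_{r<s\le t}a_s(u),\qquad Q_{r,t}(u)=\frac12\norm{u-y_r}_{P_r}^2+\frac\lambda2\sum_{r<s\le t}a_s(u)^2 .
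\]

Let $t^-$ be $t$ with its lowest binary $1$ erased. The \emph{chain} of $t$ is $t,t^-,(t^-)^-,\dots,0$. If $r$ has $i$ binary ones, let $\kappa_r=\frac14(1+1/L)^{-2i}\in[\frac18,\frac14]$. Let $Q_t=Q_{t^-,t}$, let $H_t$ be its Hessian, and let $m_t$ minimize $F_t=A_{t^-,t}+\kappa_{t^-}Q_t$. After round $t$ we do the following, using noisy sums over $(t^-,t]$.
\begin{enumerate}
\item Set $P_t=H_t+\lambda P_{t-1}^{1/2}\xi P_{t-1}^{1/2}$, where $\xi$ is a symmetrized noise matrix.
\item Starting from $v=y_{t-1}$, repeat $v\leftarrow v-(\kappa_{t^-}P_t)^{-1}(\nabla F_t(v)+\eta P_t^{1/2}\xi)$ for $L$ steps. Call the result $y_t$.
\item Declare the phase \emph{complete} if $Q_t(y_t)+\mu n_{t^-,t}+(\eta^2/\lambda)\xi\ge\theta^2$.
\end{enumerate}
A phase also ends when the game does. In the three steps an active round $s$ contributes, respectively,
\[
P_{t-1}^{-1/2}h_sh_s^\top P_{t-1}^{-1/2},\qquad \big(1+\kappa_{t^-}\lambda a_s(v)/\eta\big)P_t^{-1/2}h_s,\qquad \tfrac{\lambda}{\eta^2}\big(\tfrac\lambda2a_s(y_t)^2+\mu\big).
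\]

Let $W_t=P+\lambda\sum_{s\le t}h_sh_s^\top$, summing over the current phase. We will use that a nonnegative quadratic $Q$ with Hessian $M\succ0$ satisfies $\norm{\nabla Q(u)}^2_{M^{-1}}\le2Q(u)$ and $Q(v)\le2Q(u)+\norm{u-v}_M^2$.

\begin{lemma}\label{lem:bounded}
In every round $t$ of a phase:
\begin{enumerate}
\item[(a)] $P_t$ and $H_t$ lie between $(1-L^{-2})W_t$ and $(1+L^{-2})W_t$.
\item[(b)] For $r\in\{0,t^-\}$ we have $Q_{r,t}(y_{t-1})\lesssim L^3\theta^2$ and $\norm{\nabla A_{r,t}}_{W_t^{-1}}\lesssim L\theta$.
\item[(c)] Each iterate $v$ of step 2 has $\norm{v-y_{t-1}}_{W_t}\le L^2\theta$ and $|a_s(v)|\lesssim L^3\theta$ for all $s\le t$. Also $\norm{y_t-m_t}_{W_t}\lesssim L^{-12}\theta$.
\item[(d)] Every contribution has norm $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We induct on $t$. The matrices $W_t$ increase and $\norm{h_s}_{P_{s-1}^{-1}}\le1$, so the contributions to step 1 are $O(1)$. Both $P_t-W_t$ and $H_t-W_t$ are sums of at most $L$ noise terms along the chain of $t$. Each term lies between $\pm2L^{-17}W_t$. This proves (a).

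No $j<t$ completed the phase, so $Q_j(y_j)\le2\theta^2$. Since $\nabla A_{j^-,j}=\kappa_{j^-}(H_j(y_j-m_j)-\nabla Q_j(y_j))$, we get
\begin{equation}\label{eq:link}
\norm{y_j-y_{j^-}}_{W_{j^-}}\lesssim\theta,\qquad\norm{\nabla A_{j^-,j}}_{W_j^{-1}}\lesssim\theta .
\end{equation}
Both $0$ and $t^-$ lie on the chain of $t-1$. So $(r,t]$ consists of round $t$ and at most $L$ blocks $(j^-,j]$ of that chain. For each block, \eqref{eq:link} gives $\norm{y_{t-1}-y_j}_{W_j}\lesssim L\theta$, and hence $Q_j(y_{t-1})\lesssim L^2\theta^2$. Summing over blocks and using $a_t(y_{t-1})=0$ proves (b).

By (b), $\norm{y_{t-1}-m_t}_{W_t}\lesssim L^{3/2}\theta$. In the $P_t$-norm, each iteration at least halves $v-m_t$ and adds noise of size $O(\eta L^3\sqrt d)=O(L^{-12}\theta)$. This gives the first and last claims of (c). Now let $[r,r+2^k]\subseteq[0,t-1]$ with $2^k\mid r$. The chain of $r+2^k-1$ passes through $r$, so \eqref{eq:link} and the first claim give $\norm{y_{r+2^k}-y_r}_{W_r}\lesssim L^2\theta$. The interval $[s-1,t-1]$ is a union of at most $L$ such intervals. Therefore $|a_s(v)|\lesssim\norm{v-y_{s-1}}_{W_{s-1}}\lesssim L^3\theta$. In particular $\lambda|a_s(v)|\lesssim L^{-2}\eta$, which gives (d).
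\end{proof}

Let $V(r,t;\kappa)=\min_u\,[A_{r,t}(u)+\kappa Q_{r,t}(u)]$, which is nondecreasing in $\kappa$. The next lemma says that the noise costs only $O(\mu)$ per active round. It is where we use that the vectors $z_s$ are fixed.

\begin{lemma}\label{lem:phase}
If a phase ends at round $t$, then $V(0,t;\frac12)\ge-3\mu n_{0,t}$. If it is complete, then $V(0,t;\frac12)\ge2\theta^2/L^2-3\mu n_{0,t}$.
\end{lemma}
\begin{proof}
Fix $j\ge1$ and condition on everything before step 2 of round $j$. The iteration is linear. Thus $P_j^{1/2}(y_j-m_j)$ is a vector of norm at most $2^{-L}L^2\theta\le\eta$, plus a centered Gaussian $\zeta$ with covariance $O(\eta^2\sigma^2)I$. There are at most $T^n$ sets of $n$ rounds. So with high probability, for every $n\ge1$ and every such set, the projection of $\zeta$ onto the span of its vectors $P_j^{-1/2}z_s$ has squared norm $O(\eta^2L^5n)$. Apply this to the active rounds of $(j,t']$, for any later round $t'$ of the phase. We obtain
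\[
y_j-m_j=e'+e'',\qquad \ip{h_s}{e'}=0\ \ (j<s\le t'),\qquad\norm{e''}_{P_j}^2\lesssim\eta^2L^5n_{j,t'} .
\]
If $n_{j,t'}=0$ we take $e''=0$.

Let $r=j^-$ and $\kappa_j^+=(1+1/L)\kappa_j=\kappa_r/(1+1/L)$. For every $u$,
\[
A_{r,t'}(u)+\kappa_rQ_{r,t'}(u)=V(r,j;\kappa_r)+\frac{\kappa_r}2\norm{u-m_j}_{H_j}^2+A_{j,t'}(u)+\frac{\kappa_r\lambda}2\sum_{j<s\le t'}a_s(u)^2 .
\]
The last two terms do not change when $u$ is replaced by $u'=u+e'$. Moreover $u'-y_j=u-m_j-e''$, so $\norm{u'-y_j}_{P_j}^2\le(1+1/L)\norm{u-m_j}_{H_j}^2+3L\norm{e''}_{P_j}^2$. Hence
\begin{equation}\label{eq:super}
V(r,t';\kappa_r)\ge V(r,j;\kappa_r)+V(j,t';\kappa_j^+)-(\mu/L)\,n_{j,t'} .
\end{equation}

We claim that $V(r,t';\kappa_r)\ge-(k+1)(\mu/L)n_{r,t'}$ whenever $2^k\mid r$ and $r<t'\le r+2^k$. For $k=0$ this holds because $\norm{h_{r+1}}_{P_r^{-1}}\le1$ gives $V\ge-4\eta^2n_{r,r+1}$. For $k\ge1$ let $j=r+2^{k-1}$. If $t'\le j$ the claim for $k-1$ applies, and otherwise we combine it with \eqref{eq:super}.

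Now apply \eqref{eq:super} along the chain of $t$, starting from $0$, and use the claim on each block but the last. Writing $\kappa=\kappa_{t^-}$, we get
\[
V(0,t;\tfrac12)\ge V\big(t^-,t;(1+\tfrac1L)\kappa\big)-\mu n_{0,t^-}-\mu n_{0,t}.
\]
For the last block,
\[
V\big(t^-,t;(1+\tfrac1L)\kappa\big)=V(t^-,t;\kappa)+\min_u\Big[\frac\kappa2\norm{u-m_t}_{H_t}^2+\frac\kappa LQ_t(u)\Big]\ge-\mu n_{t^-,t}+\frac{Q_t(m_t)}{16L}.
\]
This proves the first statement. If the phase is complete, then $Q_t(y_t)+\mu n_{t^-,t}\ge\theta^2/2$. Lemma \ref{lem:bounded}(c) then gives $2Q_t(m_t)\ge\theta^2/4-\mu n_{t^-,t}$, which proves the second.
\end{proof}

\subsection{Moving the anchor}

The anchor is the exact minimizer of a hidden quadratic with Hessian $H$,
\[
\Psi(u)=\tfrac12\norm u^2+\sum_s\psi_s(a_s(u))+\Lambda(u).
\]
Here $\psi_s$ is a quadratic in one variable with $\psi_s''=\lambda\omega_s$, and $\Lambda$ is an affine function, initially zero, that collects noise.

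When a phase ends at round $t$, each of its active rounds joins $\Psi$ with weight $1$, wear $0$ and $\psi_s(a)=\eta a+\lambda a^2/2$. Let $v_0=y_{t-1}$ and $e_i=(3/4)^i\eta P_t^{1/2}\xi_i$. With the enlarged $\Psi$ and $H$, we compute
\[
b_0=\nabla\Psi(v_0)+e_0,\qquad v_i=v_{i-1}-P_t^{-1}b_{i-1},\qquad b_i=b_{i-1}+H(v_i-v_{i-1})+e_i\quad(1\le i\le L).
\]
We add $\sum_{i=0}^L\ip{e_i}{u-v_i}-\ip{b_L}{u-v_L}$ to $\Lambda$. The gradient of $\Psi$ then vanishes at $v_L$, which becomes the new anchor.

Each $b_i$ takes one noisy sum. Let $\Delta_0=v_0-y$ and $\Delta_i=v_i-v_{i-1}$. The old $\Psi$ was minimized at $y$, so its gradient at $v_0$ is the old $H$ times $\Delta_0$. Round $s$ therefore contributes
\[
(4/3)^i(\lambda/\eta)\,\omega_s\ip{h_s}{\Delta_i}P_t^{-1/2}h_s,
\]
and we add $(4/3)^i(\lambda/\eta)\sqrt{\omega_s}\,|\ip{h_s}{\Delta_i}|$ to its wear. The exception is a new round at $i=0$. It contributes $(1+\lambda a_s(v_0)/\eta)P_t^{-1/2}h_s$ and receives no wear.

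From now on $M$ denotes the number of active rounds in the run so far.

\begin{lemma}\label{lem:move}
The move increases $\Psi(y)$ by at least $d^{-1/2}-3\mu n_{0,t}$ if the phase is complete, and by at least $-d^{-1/2}-3\mu n_{0,t}$ otherwise. It adds wear $O(L^{-2})$ to each round, and $O(L^{-5/2}\sqrt{M/\lambda})$ in total.
\end{lemma}
\begin{proof}
By \eqref{eq:inv} and Lemma \ref{lem:bounded}, the enlarged $H$ lies between $0.4P_t$ and $1.6P_t$, and both $\norm{\Delta_0}_P$ and $\norm{b_0}_{P_t^{-1}}$ are $O(L^{3/2}\theta)$. In the $P_t^{-1}$-norm we have $\norm{b_i}\le0.6\norm{b_{i-1}}+(3/4)^iL^{-12}\theta$. So for $i\ge1$, both $\norm{b_i}_{P_t^{-1}}$ and $\norm{\Delta_i}_{P_t}$ are $O((3/4)^iL^{3/2}\theta)$.

Since the old $H$ is at least $P/2$, adding the new rounds raises $\min\Psi$ by at least $V(0,t;\frac12)$. The change in $\Lambda$ has size $O(L^{-10}\theta^2)$ at $v_L$. Lemma \ref{lem:phase} and $\theta^2/L^2=d^{-1/2}$ give the first claim.

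By \eqref{eq:inv}, each of the $L+1$ steps adds wear $O((\lambda/\eta)\sqrt L\cdot L^{3/2}\theta)$ to a round. By Cauchy--Schwarz over the rounds charged at step $i$, we have $\sum_s\sqrt{\omega_s}|\ip{h_s}{\Delta_i}|\lesssim\sqrt{M/\lambda}\,(3/4)^iL^{3/2}\theta$. Summing over $i$ gives the two wear bounds.
\end{proof}

\subsection{Repairing the metric}

We now restore \eqref{eq:inv}. Whenever we lower a weight $\omega_s$ by $c$, we subtract $\frac{\lambda c}2(a-a_s(y))^2$ from $\psi_s(a)$. This changes neither the value nor the slope of that term at the anchor.

For the current $P$, let $\hat h_s=P^{-1/2}h_s$ and $\nu_s=\omega_s\norm{\hat h_s}^2$, and define the capped weight $\bar\omega_s=\omega_s\min\{1,L/\nu_s\}$. Let $\bar H=I+\lambda\sum_s\bar\omega_sh_sh_s^\top$ and $S=P^{-1/2}\bar HP^{-1/2}$. To \emph{probe} a unit vector $v$, we take the noisy sum of $q_s=L^5\sqrt d\,\lambda\bar\omega_s\ip{\hat h_s}v\hat h_s$, and add $\norm{q_s}^2$ to the wear of $s$. This gives $Sv$ with error at most $L^{-2}$.

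A \emph{test} first sets $\omega_s=0$ for every round whose wear exceeds $1/4$. It then makes $L$ trials. Each trial starts from a random unit vector $v$ and repeats the following $L$ times: probe $v$, let $w$ be the estimate of $(S-I)v$, and replace $v$ by $w/\norm w$. There are two outcomes.
\begin{itemize}
\item If ever $\norm w\ge2/5$, the test stops before replacing $v$. It also probes the normalizations of the nonzero vectors among $v\pm w/\norm w$. Among these and $v$, it picks the $u$ with the largest estimate of $|u^\top Su-1|$. It sets $P^{-1}\leftarrow P^{-1/2}(I+\beta uu^\top)P^{-1/2}$, where $\beta=-1/8$ if the estimate of $u^\top Su$ exceeds $1$ and $\beta=1/8$ otherwise. Then a new test begins.
\item Otherwise the test \emph{passes}. Each $\omega_s$ is lowered to $\bar\omega_s$, and the repair ends.
\end{itemize}

\begin{lemma}\label{lem:repair}
Each repair restores \eqref{eq:inv}. A run with $N$ phases makes $O(\lambda L^2M+N)$ tests. Each test adds wear $O(L^{-26})$ to each round, and all tests of a run add wear $O(M/L+d)$ in total.
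\end{lemma}
\begin{proof}
Suppose $S-I$ has a unit eigenvector $e$ whose eigenvalue exceeds $1/2$ in size. With high probability some trial starts with $|\ip ve|\ge1/(2\sqrt d)$, and all probe errors along $e$ are at most $L^{-2}/\sqrt d$. While $\norm w<2/5$, each step of that trial multiplies $|\ip ve|$ by at least $1.2$. This cannot happen $L$ times. So a test passes only if $\norm{S-I}\le1/2$, and lowering the weights then gives \eqref{eq:inv}.

Let $\chi$ be the concave function with $\chi(0)=0$ and $\chi'(\nu)=\min\{1,L/\nu\}$. Consider the potential
\[
\Phi=\tr P^{-1}+\ln\det P-d+\lambda\sum_s\chi(\nu_s)\ \ge0 .
\]
It starts at $0$, and lowering weights does not increase it. A new round has $\nu_s\le2T^4$, so it adds $O(\lambda L^2)$.

Suppose a test stops, and let $\hat w=w/\norm w$. The values of the quadratic form of $S-I$ at $v+\hat w$ and $v-\hat w$ differ by $4\hat w^\top(S-I)v\ge4(2/5-L^{-2})$, and the squared norms of these two vectors sum to $4$. So the chosen $u$ has $|q-1|\ge1/4$, where $q=u^\top Su$, and the sign of $q-1$ is estimated correctly. By concavity, the update changes $\Phi$ by at most $\beta q-\ln(1+\beta)$. This is at most $-q/60$ if $q\ge5/4$, and at most $-1/50$ if $q\le3/4$. Let $q_{\max}$ be the largest $v^\top Sv$ probed in the test. Probes before the stop have $v^\top Sv\le3/2$, so if $q_{\max}>3$ then $q\ge q_{\max}-1$. In all cases $\Phi$ drops by $\Omega(1+q_{\max})$. This bounds the number of tests.

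A test makes $O(L^2)$ probes. Each has $\norm{q_s}^2\le L^{11}d\lambda\cdot\lambda\bar\omega_s\ip{\hat h_s}v^2\le L^{-28}$, and $\sum_s\norm{q_s}^2\le L^{11}d\lambda\,v^\top Sv$. The total wear is thus $O(L^{13}d\lambda(\lambda L^2M+N))$. This is $O(M/L+d)$ because $N\lesssim L^2\sqrt d$.
\end{proof}

At most one test and one move separate two checks of the wear, so no wear exceeds $1/3$. The squared norms of a round's contributions therefore sum to $O(L^2)$ within its phase, $O(L)$ over all moves, and $O(1)$ over all tests. No round exhausts its budget.

\subsection{Bounding the regret}

Call an active round \emph{degenerate} if $\norm{g_t}_{P_{t-1}^{-1}}<T^{-2}$.

\begin{lemma}\label{lem:count}
As long as a run has no degenerate round, $M\lesssim dL/\lambda$, and hence $\mu M\lesssim L$.
\end{lemma}
\begin{proof}
We split the active rounds into three groups.

\emph{Rounds of weight at least $1/2$.} List them in order, and let $U_s=I+\lambda\sum h_jh_j^\top$, summing over those before $s$. Weights only decrease. So by \eqref{eq:inv} and Lemma \ref{lem:bounded}(a), the matrix that normalized $h_s$ was at least a constant times $U_s$. Thus $\norm{h_s}_{U_s^{-1}}\gtrsim1$, and each such round raises $\ln\det U$ by $\Omega(\lambda)$. Since $\norm{h_s}\le T^2$, there are $O(dL/\lambda)$ of them.

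\emph{Rounds removed for wear.} Their number is at most four times the total wear. By Lemmas \ref{lem:move} and \ref{lem:repair} and the limit on phases, this is $O(\sqrt{Md/(\lambda L)}+M/L+d)=O(M/L+d/\lambda)$.

\emph{Rounds capped to a weight below $1/2$.} Each new round raises $\ln\det H\ge0$ by $O(\lambda)$. At a passing test let $c_s=\min\{1,\omega_s/\bar\omega_s-1\}$ for capped rounds, and let $H'=\bar H+\lambda\sum_sc_s\bar\omega_sh_sh_s^\top$. Then $H'\preceq H$ and $H'\preceq2\bar H\preceq3P$. So capping lowers $\ln\det H$ by at least
\[
\ln\det H'-\ln\det\bar H\ge\tr\big(H'^{-1}(H'-\bar H)\big)\ge\frac{\lambda L}3\sum_sc_s .
\]
The values $c_s$ of a round in this group sum to at least $\ln2$ over time. So the group has size $O(M/L)$.

Altogether $M\lesssim dL/\lambda+M/L$.
\end{proof}

\begin{theorem}\label{thm:single}
There is an $(\eps,\delta)$-private polynomial-time algorithm with regret $O(L^{15}d^{3/4}/\eps)$ against oblivious adversaries that use single-index losses.
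\end{theorem}
\begin{proof}
First let $\eps=1$. As a safeguard, the algorithm plays $0$ forever once a step is undefined, an iterate has norm above $TL^4$, or it has made $TL$ tests. By the lemmas, this happens only after a failure. Failures thus add $O(1)$ to the expected regret, and the running time is polynomial. Privacy follows from Lemma \ref{lem:sums}.

Consider one run, just after its last move. For an active round let $r_s=-a_s(w^*)$. By convexity and $P_{t-1}\succeq I/2$, the number $r_s$ is at least half the loss of the round. If the round is degenerate then $r_s\ge T$.

We always have $\psi_s(0)\le0$. The slope of $\psi_s$ is at least $(1-O(L^{-2}))\eta$ at the point $v_0$ of its first move. Each later step changes the slope by at most $\eta$ times the added wear. So its slope at the anchor is at least $\eta/2$, and its tangent there is at most $-\eta r_s/2$ at $w^*$. Since $\nabla\Psi(y)=0$, evaluating the tangent of every term at $w^*$ gives
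\[
\Psi(y)\le\frac12-\frac\eta2\sum_sr_s+\Lambda(w^*).
\]
All iterates and matrices $P_t$ are bounded by a fixed polynomial in $T$ and $L$. Hence the terms $\ip{b_L}{w^*-v_L}$ total at most $1/2$ in size, and $\Lambda(w^*)\le\frac12+X$, where $X$ is the sum of all terms $\ip{e_i}{w^*-v_i}$.

On the other hand, Lemma \ref{lem:move} gives $\Psi(y)\ge(N-2)/\sqrt d-3\mu M$ after $N$ phases. If no round is degenerate then $\mu M\lesssim L$. Otherwise $3\mu M\le\eta T/4\le\frac\eta4\sum_sr_s$. In both cases
\begin{equation}\label{eq:final}
\frac\eta4\sum_sr_s+\frac N{\sqrt d}\le O(L)+X .
\end{equation}
Each $e_i$ is drawn after $v_i$ is fixed. So $X$, stopped at the first failure, is a martingale of mean zero and polynomial variance. By Cauchy--Schwarz, its expectation over the event of no failure is at most $1$.

Take expectations in \eqref{eq:final}, conditionally on the history before the run. The active rounds of the run have expected loss $O(L/\eta)$, and the run reaches its limit of phases with probability $O(1/L)\le1/2$. So there are at most two runs in expectation. Inactive rounds cost at most $1$ in total, and the regret is $O(L/\eta)=O(L^{15}d^{3/4})$.

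For general $\eps$, keep each loss independently with probability $p=\eps/2$, and otherwise feed the algorithm the zero loss. A prediction is independent of its own round's coin, so the regret bound grows by the factor $1/p$. For privacy, let $\pi_0,\pi_1,\pi_2$ be the probabilities of an event when the differing round feeds zero, the first loss, or the second loss. Then $\pi_1\le e\min\{\pi_0,\pi_2\}+\delta$. Hence $p(\pi_1-\pi_2)\le\eps\big((1-p)\pi_0+p\pi_2\big)+\delta$, which gives $(\eps,\delta)$-privacy.
\end{proof}

\section{Lower bounds}

In this section $\delta\le\eps^2/d^2$, and the learner may predict anywhere in $\R^d$. Our losses are built from Gaussian vectors. A loss that fails to be $1$-Lipschitz is replaced by zero, which with high probability never happens.

\subsection{Adaptive adversaries}

The adversary reveals $w^*$ one direction at a time. A prediction that correlates with the newest direction must be far from the part already revealed, and the adversary charges for that distance.

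\begin{theorem}\label{thm:adaptive}
Let $d\ge L$. Every algorithm that is $(\eps,\delta)$-private against adaptive adversaries has regret $\Omega(\min\{T,\ d^{1/4}\sqrt{T/\eps},\ d/(\eps\sqrt L)\})$ against some adaptive adversary that uses hinge losses.
\end{theorem}
\begin{proof}
Let $b=\lceil c\sqrt d/\eps\rceil$ for a small constant $c$. Let $J=\min\{\lfloor d/L\rfloor,\lceil T/b\rceil\}$ and $\gamma=1/(2\sqrt J)$. Draw $u_1,\dots,u_J\sim N(0,I/d)$ independently, and set $w^*=\gamma\sum_ju_j$ and $c_j=\gamma\sum_{i<j}u_i$. Split the first $\min\{T,Jb\}$ rounds into blocks of length $b$, and use the zero loss afterwards. In round $t$ of block $j$, a fair coin selects one of
\[
\tfrac12\big(\gamma/2-\ip{u_j+\zeta_t}{x-c_j}\big)_+\qquad\text{and}\qquad\big(\ip{v_t}{x-c_j}-3\gamma\big)_+ .
\]
Here $\zeta_t\sim N(0,I/d)$ is fresh, and $v_t$ is the unit vector along $x_t-c_j$ (or zero).

The vectors $u_i$ with $i>j$ are independent of round $t$, and their sum has variance at most $1/L$ in each direction. So with high probability $\norm{w^*}\le1$ and all losses vanish at $w^*$. The actual adversary uses zero losses where this fails, which changes the game with probability $e^{-\Omega(L)}$. We will count at most $5\gamma$ loss per round, so it suffices to analyze the unchanged game.

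Fix a round $t$ in block $j$. Let $\varphi=x_t-c_j$ if this vector has norm at most $4\gamma$, and let $\varphi=0$ otherwise. In the latter case the second loss is at least $\gamma$. In the former we apply Jensen's inequality to the first loss. The expected loss of the round is therefore at least
\[
\tfrac14\big(\gamma/2-\E\ip{u_j}\varphi\big)-\gamma e^{-\Omega(L)} .
\]

Condition on the coins, and let $s$ range over the earlier rounds of block $j$ that used the first loss. The Gaussian vector $u_j-\sum_s\zeta_s$ is uncorrelated with each $u_j+\zeta_s$, so it is independent of $\varphi$. Hence $\E\ip{u_j}\varphi=\sum_s\E\ip{\zeta_s}\varphi$. Replacing $\zeta_s$ by an independent copy in round $s$ gives an output $\varphi'$ independent of $\zeta_s$. By privacy and Lemma \ref{lem:finger},
\[
\E\ip{\zeta_s}\varphi\lesssim\eps\gamma/\sqrt d+\gamma\sqrt\delta\lesssim\eps\gamma/\sqrt d .
\]
There are at most $c\sqrt d/\eps$ terms, so $\E\ip{u_j}\varphi\le\gamma/4$. Each round thus costs $\Omega(\gamma)$, and the regret is $\Omega(\min\{T,Jb\}/\sqrt J)$. This is the stated bound.
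\end{proof}

\subsection{Oblivious adversaries}

An oblivious adversary cannot see $v_t$. It instead draws test vectors from a hidden covariance. The eigenvalues of this covariance pass through every scale, so rotating one eigenspace into the next changes the distribution only slowly.

\begin{theorem}\label{thm:oblivious}
Let $d\ge L^{40}$ and $T\ge d^{5/4}/\eps$. Every $(\eps,\delta)$-private algorithm has regret at least $R=d^{5/8}/(L^{10}\eps)$ on some fixed realizable sequence of hinge losses.
\end{theorem}
\begin{proof}
Suppose the regret is always below $R$. Let $m=\lceil\log_2d\rceil+1$. We assume that $k=d/m$ is an integer; otherwise we work in a subspace of dimension $m\lfloor d/m\rfloor$ and project the predictions, which changes only constants. Set
\[
J=\lfloor\sqrt d/L^2\rfloor,\quad\beta^2=JL^2/d,\quad D=d^{1/8}/L^5\ge1,\quad\rho=1/(4L^3D),\quad\alpha=\rho/L^2 .
\]

\emph{The instance.} Split a uniformly random orthonormal basis into $m$ groups of size $k$, with projections $\Pi_0,\dots,\Pi_{m-1}$. Let $\Sigma=\sum_i4^{-i}\Pi_i$. Independently draw $u_1,\dots,u_J\sim N(0,I)$. There are $J$ blocks of $n_0=\lceil D/(\alpha\beta^2\eps)\rceil$ rounds, followed by zero losses. The blocks use $n=Jn_0\lesssim d^{5/4}/(L^7\eps)$ rounds. In block $j$, each loss is $1/(2\sqrt d)$ times
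\[
\begin{cases}
(1-\ip zx)_+,\quad z=\beta u_j+\zeta,\ \zeta\sim N(0,I),&\text{with probability }\alpha,\\
(|\ip zx|-L/d)_+,\quad z\sim N(0,\Sigma),&\text{otherwise.}
\end{cases}
\]
Let $b=\alpha n_0$. Then $\beta^2b\eps\lesssim D$ and $R\sqrt d\lesssim Jb/L^3$.

Let $w^*$ be the unit vector along $Y=\Pi_{m-1}\sum_ju_j$. With high probability $\norm Y\ge\sqrt{Jk}/2$. Given the basis and $Y$, for a vector $z$ of the first kind, $\ip z{w^*}$ is Gaussian with mean $\beta\norm Y/J\ge\sqrt L$ and variance at most $2$. For the second kind it is centered, with variance at most $d^{-2}$. So with high probability the sequence is realizable.

\emph{The predictions contain many new directions.} Let $w_j$ be the prediction at a uniformly random round of block $j$. Consider the conditions
\begin{equation}\label{eq:good}
\beta\ip{u_j}{w_j}\ge\max\{1/2,\norm{w_j}\},\qquad\norm{w_j}_\Sigma\le\alpha .
\end{equation}
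Multiply the losses by $2\sqrt d$ and truncate them at $1$. Their expected total is at most $2R\sqrt d+1$. A prediction that violates the first condition pays $\Omega(1)$ in expectation on a loss of the first kind. One that violates the second pays $\Omega(\alpha)$ on a loss of the second kind. So the expected number of $j$ that violate \eqref{eq:good} is $O(R\sqrt d/b)=O(J/L^3)$.

Let $\nu_j$ be the component of $w_j$ orthogonal to $w_1,\dots,w_{j-1}$, and let $\hat\nu_j$ be its normalization (or zero). Draw an extra sample $z_0=\beta u_j+\zeta_0$ that the learner never sees, and put $\varphi=\operatorname{sign}(\ip{z_0}{\hat\nu_j})\hat\nu_j$. Condition on the kinds of all rounds, and let $s$ range over $0$ and the rounds of the first kind in block $j$. The vector $\beta u_j-\beta^2\sum_s\zeta_s$ is independent of all these samples, and hence of $\varphi$. Lemma \ref{lem:finger} gives $\E\ip{\zeta_s}\varphi\lesssim\eps$ for $s\ne0$, and the term $s=0$ is at most $1$. Therefore
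\[
\E|\beta\ip{u_j}{\hat\nu_j}|\le\E\,\beta\ip{u_j}\varphi+2\,\E|\ip{\zeta_0}{\hat\nu_j}|\lesssim\beta^2(1+b\eps)+1\lesssim D .
\]

Call $j$ \emph{good} if \eqref{eq:good} holds, $|\beta\ip{u_j}{\hat\nu_j}|\le L^3D$, and the projection of $u_j$ onto the span of $w_1,\dots,w_{j-1}$ has norm at most $2\sqrt J$. That span is independent of $u_j$. So the number $J_{\rm bad}$ of other indices has expectation $O(J/L^3)$.

For good $j$ we have $\beta\ip{u_j}{w_j-\nu_j}\le2\beta\sqrt J\norm{w_j}\le\norm{w_j}/2$. By \eqref{eq:good}, $\beta\ip{u_j}{\nu_j}\ge\max\{1,\norm{w_j}\}/4$, and so $\norm{\nu_j}\ge\rho\max\{1,\norm{w_j}\}$. Let $W$ be the matrix with columns $w_j/\max\{1,\norm{w_j}\}$. Each good column has $\Sigma$-norm at most $\alpha$ and lies at distance at least $\rho$ from the span of the earlier columns.

\emph{These directions avoid the top eigenspace.} Let $P$ project onto the left singular vectors of $W$ with singular value at least $\rho/2$. If there are $J'\ge J/2$ good columns, their singular values are at most $\sqrt J$ and have product at least $\rho^{J'}$. So at least $J'/\log_2(2\sqrt J/\rho)\ge J/L$ of them are at least $\rho/2$. Adding columns does not decrease singular values. Hence $\E\tr P\ge J/(2L)$.

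Consider the vectors $Wa$ where $a$ lies in the corresponding right singular space and vanishes on the bad indices. They form a subspace of codimension at most $J_{\rm bad}$ in the range of $P$. It has an orthonormal basis $WC$, where $\norm C\le2/\rho$ and $C$ vanishes on the bad rows. Since $\Pi_0\preceq\Sigma$,
\[
\E\tr(P\Pi_0)\le\E J_{\rm bad}+4J\alpha^2/\rho^2\lesssim J/L^3 .
\]
Some group has $\E\tr(P\Pi_i)\ge J/(2Lm)$, and $m\le L/4$. So for some $i$,
\begin{equation}\label{eq:gap}
\E\tr(P\Pi_{i+1})-\E\tr(P\Pi_i)\ge J/L^3 .
\end{equation}

\emph{Privacy forbids this gap.} Take basis vectors $e_p$ and $e_q$ from groups $i$ and $i+1$, and write $P_{pq}=e_p^\top Pe_q$. For a round $t$ of the second kind, let $g_{t,p}$ and $g_{t,q}$ be the coordinates of $z_t$ along them, scaled to unit variance. Rotate the pair to $(e_p\cos\tau+e_q\sin\tau,\ e_q\cos\tau-e_p\sin\tau)$. At $\tau=0$, the log-density of $z_t$ has derivative $\frac32g_{t,p}g_{t,q}$, and the losses of the first kind are unaffected. The law of the basis is rotation invariant, so $\E P_{pq}$ has derivative zero. That is,
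\[
\E[P_{qq}-P_{pp}]+\tfrac32\,\E\sum_tP_{pq}\,g_{t,p}g_{t,q}=0 .
\]
Sum over all $k^2$ pairs, and let $Z_t=\sum_{p,q}P_{pq}g_{t,p}g_{t,q}$. By \eqref{eq:gap}, $|\E\sum_tZ_t|\gtrsim kJ/L^3$.

The matrix $P$ is computed from the predictions alone, so it is private. Let $Z_t'$ be defined like $Z_t$, but with $P$ computed after resampling $z_t$. Then $\E Z_t'=0$ and $\E Z_t'^2\le J$, since $P$ has rank at most $J$. Also $\E Z_t^2\le d^2$. Lemma \ref{lem:finger} gives $|\E Z_t|\lesssim\eps\sqrt J$. Thus $kJ/L^3\lesssim n\eps\sqrt J$. As $k\ge d/L$, this says $\sqrt J\lesssim d^{1/4}/L^3$, which contradicts the choice of $J$.
\end{proof}

\end{document}
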